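# Testing independence in every $f$-divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much dependence between the coordinates of a distribution over $[n]\times[m]$ can escape a test that sees $s$ samples. For the $L_1$ distance the answer is known up to constants. We show that the same number of samples also detects every $f$-divergence from the product of the marginals with $f(t)=O(t^{4/3})$, and that the exponent $4/3$ cannot be raised.

More generally, we determine the smallest detectable divergence for every $f$, up to polylogarithmic and $n^{o(1)}$ factors. When $f(t)=O(t^{5/4})$ we determine it up to a constant factor, at every confidence level. The tests do not depend on $f$.

## 1 Introduction

A pharmacologist keeps a file of reports, each naming one drug and one side effect. She worries most about pairs that are rare, yet occur a thousand times more often than chance would predict. A certificate that her data are close to independent in the $L_1$ norm gives such pairs no special weight. Could the same reports have told her more?

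Let $A$ be a distribution over $[n]\times[m]$ with $n\ge m\ge2$, and let $B$ be the product of its marginals. The *ratio* of a cell $c$ is $t(c)=A(c)/B(c)$. A convex function $f$ defines the measure of dependence
$$I_f(A)=\sum_{c:\,B(c)>0}B(c)f(t(c)).$$
The choice $f(t)=|t-1|$ gives the $L_1$ distance $|A-B|$. The *power divergence* of order $\alpha$ comes from $f_\alpha(t)=(t^\alpha-\alpha t+\alpha-1)/(\alpha(\alpha-1))$. Up to scaling, orders $1/2$, $1$ and $2$ are the squared Hellinger distance, the mutual information and the $\chi^2$ divergence. How many samples distinguish $A=B$ from $I_f(A)\ge\epsilon$ with error probability $\delta$?

For the $L_1$ distance, Batu, Fischer, Fortnow, Kumar, Rubinfeld and White [2] gave a test with $\tilde O(n^{2/3}m^{1/3}\mathrm{poly}(\epsilon^{-1}))$ samples. After further work [8, 1], Diakonikolas and Kane [7] found the optimal bound for constant $\delta$. Diakonikolas, Gouleakis, Kane, Peebles and Price [6] then showed that, with $L=\ln(1/\delta)$, the sample complexity is
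$$\Theta\left(\frac{n^{2/3}(mL)^{1/3}}{\epsilon^{4/3}}+\frac{\sqrt{nmL}+L}{\epsilon^2}\right).\tag{1}$$
For squared Hellinger distance and mutual information at constant $\delta$, Seyfried, Sen and Tomamichel [11] obtained $\tilde\Theta(\min\{n^{3/4}m^{1/4}/\epsilon,\ n^{2/3}m^{1/3}/\epsilon^{4/3}\})$. Svetlichnyy [12] removed the logarithms in the Hellinger case. In all of these results $f$ grows at most like $t\log t$. We know of no earlier characterization for faster growth.

**Our results.** The bound (1) cannot be lowered, so we strengthen what the test guarantees. For $\delta\ge e^{-n}$, our first test uses the number of samples in (1) and rejects whenever
$$|A-B|+\sum_c\frac{|A(c)-B(c)|^{4/3}}{B(c)^{1/3}}\ge\epsilon$$
(Theorem 10). The tests of [2, 6, 7] give this guarantee for the first summand only. The second can exceed the first by an arbitrarily large factor. Any order above $4/3$ requires polynomially more samples when $n=m$.

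We then solve the problem for general $f$. For every $t\ge 2$ we find the largest mass that cells of ratio at least $t$ can carry without being detected. This gives the smallest detectable value of $I_f$ for all $f$, $n$, $m$ and $s$ (Theorems 13 and 15). Here $\delta$ is constant, and the bounds match up to factors $\mathrm{poly}(\log s)$ and $n^{o(1)}$. For example, on $[n]\times[n]$ with small constant $\epsilon$, the power divergence of order $\alpha$ requires $n^{p(\alpha)+o(1)}$ samples, where $p$ is as follows.

| $\alpha$ | $(0,4/3]$ | $[4/3,3/2]$ | $[3/2,5/3]$ | $[5/3,2)$ |
|---|---|---|---|---|
| $p(\alpha)$ | $1$ | $\frac{\alpha}{4-2\alpha}$ | $\frac{3-\alpha}{4-2\alpha}$ | $\frac{\alpha-1}{2-\alpha}$ |

Finally, the first test is optimal up to a factor depending only on $f$, for every $\delta$ and all $f(t)=O(t^{5/4})$ simultaneously (Theorems 9 and 14). The bounds of [6, 11, 12] quoted above follow as special cases. The formula behind this result fails for every order in $(5/4,2)$.

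**Overview of our techniques.** The first test adds a cell-dependent term to the denominator of the closeness statistic of Chan, Diakonikolas, Valiant and Valiant [5]. Weights learned from a separate sample appear in [7, 4], and weights built from add-one estimates of the marginals appear in [12]. We prove exponential tail bounds for both the weights and the statistic, and we add a second statistic for very light cells. The ratio of a cell then splits into four factors whose averages are controlled, and Hölder's inequality applies.

The second test uses the bucketing of [2]. It compares $A$ with $B$ inside each pair of buckets at four resolutions: cells, rows, columns and the whole block.

The lower bounds show that these comparisons miss nothing. They build on random signs [9], decoy rows [2, 7] and moment matching [10, 13, 14]. The new difficulty is that rows and columns must be hidden together, so the sample is a random bipartite graph with no independence between rows. We choose a prior under which the numbers of components of each shape are nearly independent Poisson variables. This is a two-sided analogue of Valiant's Poisson approximation of fingerprints [13].

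## 2 Some preliminary tools

We write $|\cdot|$ and $\|\cdot\|$ for the $L_1$ and $L_2$ norms. The marginals of $A$ are $a$ and $b$, and $\Delta=A-B$. The letter $C$ denotes absolute constants, and $C_f,c_f$ denote positive constants that depend only on $f$. The standard inequalities we use are collected in Section 2.5.

### 2.1 Measures of dependence

**Definition 1** *A convex function $f:[0,\infty)\to[0,\infty)$ is* admissible *if it vanishes exactly at $1$ and $f(t)=O(t^2)$ as $t\to\infty$. For $x>0$ put*
$$F_f(x)=\sup\{f(t)/(t-1)^2:\ t\ge0,\ |t-1|\ge x\}.$$
*An $(f,\epsilon,\delta)$-test outputs PASS if $A=B$ and FAIL if $I_f(A)\ge\epsilon$, each with probability at least $1-\delta$.*

If $f(t)/t^2$ is unbounded at infinity, or if $f(0)=\infty$, then Lemma 16 shows that no finite sample suffices.

**Observation 2** *For admissible $f$ we have $f(t)\le C_f|t-1|$ on $[0,2]$, and $f(t)/t$ is nondecreasing on $[1,\infty)$. For every $A$ we have $\sum_cA(c)t(c)\le m$.*

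The first two claims follow from convexity. The last follows from $t(i,j)\le1/b_j$.

### 2.2 Parameters

Fix a sample size $s$ and $\delta\le1/3$. Let $L=\ln(1/\delta)$, $n'=\min\{n,s\}$, and
$$\kappa=\frac Ls,\qquad\tau=\frac{\sqrt{n'mL}+L}{s},\qquad\Gamma=\tau+\frac ns,\qquad\rho=\sqrt{\tau\Gamma},\qquad\lambda=\frac\kappa\tau,\qquad\theta=\frac\lambda s.$$
To solve for $s$ we also use $\bar\tau=(\sqrt{nmL}+L)/s$ and $\sigma=\sqrt n\,(n'mL)^{1/4}/s$. We have $\rho\le\tau+\sqrt{\tau n/s}\le2(\sigma+\bar\tau)$.

**We assume throughout that $\rho\le1$.** This holds once $s$ is a large constant times (1) with $\epsilon=1$.

**Observation 3** *We have $\kappa\le\tau\le\rho\le\Gamma$, and*
$$m\le n',\qquad m+L\le s\tau,\qquad n\sqrt{n'm}\le n'^2,\qquad\lambda^2n'm\le L,\qquad\sigma\le\rho.$$
*Moreover, $nm\theta$ and $\bar\tau$ are at most $\max\{\tau,\rho^2\}\le\rho$.*

PROOF: If $s<n$, then $\tau\le1$ gives $m\le s$, and $\rho\le1$ gives $n\sqrt{sm}\le s^2$. Since $\lambda\le\sqrt{L/(n'm)}$, both $nm\theta$ and $\bar\tau$ are at most $\tau n/n'\le\max\{\tau,\rho^2\}$. The other claims are immediate. ■

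### 2.3 Add-one estimates

An add-one estimate can be far too small on some elements. With high probability, the damage is confined to a set of small mass.

**Lemma 4** *Let $p$ be a distribution over $[k]$, let $k'=\min\{k,s\}$ and $\ell\ge1$. Let $N_i\sim\mathrm{Poi}(sp_i)$ be independent, and put $\hat p_i=(N_i+1)/s$. Each of the following holds with probability at least $1-e^{-\ell}$.*

*(a) $\sum_i(\hat p_i-2p_i)_+\le(2k+\ell)/s$.*

*(b) Some set $J$ satisfies $p(J)\le160\ell/s$ and $\sum_{i\notin J}(p_i/\hat p_i)^2\le164k'$.*

PROOF: Let $x_i=sp_i$. Since $\mathbf Ee^{N_i-2x_i}\le1$, we have $\mathbf Ee^{(N_i-2x_i)_+}\le2$. Markov's inequality gives (a).

Call $i$ *low* if $N_i<x_i/2$. Let $Z_i=\min\{x_i,\ell x_i^2/k'\}$ if $i$ is low, and $Z_i=0$ otherwise. Using $e^u-1\le ue^u$,
$$\mathbf Ee^{Z_i/16}\le1+e^{-x_i/8}\,\frac{\ell x_i^2}{16k'}\,e^{x_i/16}\le1+\frac{9\ell}{k'}\min\{1,x_i\}.$$
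As $\sum_i\min\{1,x_i\}\le k'$, we get $\sum_iZ_i\le160\ell$ with probability at least $1-e^{-\ell}$.

Let $J$ consist of the low $i$ with $x_i\ge k'/\ell$. Then $sp(J)\le160\ell$. The other low elements contribute at most $\sum x_i^2\le160k'$ to the sum in (b). An element that is not low contributes at most $4\min\{1,x_i\}$. ■

### 2.4 A weighted closeness statistic

**Lemma 5** *Let $X_c\sim\mathrm{Poi}(\mu_c)$ and $Y_c\sim\mathrm{Poi}(\nu_c)$ be independent, and let $K_c\ge1$ and $\ell\ge1$. Put*
$$T=\sum_c\frac{(X_c-Y_c)^2-X_c-Y_c}{X_c+Y_c+K_c},\qquad D=\sum_c\frac{(\mu_c-\nu_c)^2}{\mu_c+\nu_c+K_c},\qquad V=\sum_c\min\Big\{1,\frac{\nu_c^2}{K_c^2}\Big\}.$$
*Each of the following holds with probability at least $1-e^{-\ell}$.*

*(a) If $\mu=\nu$, then $T\le8V+4\ell$.*

*(b) $T\ge D/C-C(V+\ell)$.*

PROOF: By independence it suffices to bound moment generating functions for one cell, so we drop the index. Let $N=X+Y$, $\Lambda=\mu+\nu>0$ and $d=(\mu-\nu)/\Lambda$. Given $N$, the difference $S=X-Y$ is a sum of $N$ independent signs of mean $d$. Note that $T\ge-1$, and that $T=0$ if $N\le1$. Put $v=N(N-1)/(N+K)^2$, so that $\mathbf Ev\le\min\{1,\Lambda^2/K^2\}$.

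(a) For $N\ge2$ and $x=N/(N+K)$,
$$\ln\mathbf E[e^{T/4}\mid N]\le-\tfrac12\ln(1-x/2)-x/4\le x^2/8\le v/4.$$
Hence $\mathbf Ee^{T/4}\le1+\mathbf Ev/2\le e^{2V}$, which gives (a).

(b) Let $M=\mathbf E[T\mid N]=d^2N(N-1)/(N+K)$. Expanding $S^2$ over pairs of signs gives $\mathrm{Var}(S^2\mid N)\le2N(N-1)+4N^2(N-1)d^2$. Thus $\mathrm{Var}(T\mid N)\le2v+4M$. We claim that for all sufficiently small $\eta>0$,
$$\mathbf E[e^{-\eta T}\mid N]\le\exp(-\eta M/8+2\eta^2v).\tag{2}$$
If $\eta M\le1/4$, the left side is at most $1-\eta M+\eta^2(M^2+4M+2v)$, which suffices when $\eta\le1/16$. Suppose $\eta M>1/4$. By Hoeffding's inequality, $|S|\ge N|d|/2$ except with probability $e^{-M/8}$, and then $T\ge M/4-1$. So the left side is at most
$$e^\eta(e^{-M/8}+e^{-\eta M/4})\le e^{-\eta M/8}\cdot e^\eta\big(e^{-(1-\eta)/(32\eta)}+e^{-1/32}\big).$$
The factor after the dot is below $1$ for small $\eta$. This proves (2).

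We now average over $N$. Let $N_0=\max\{2,\Lambda/2\}$ and $Z=N_0\mathbf 1[N\ge N_0]$. Then
$$\mathbf Ee^{-Z}\le\exp(-\Omega(\min\{\Lambda,\Lambda^2\})).$$
Indeed, for $\Lambda\ge16$ the left side is at most $2e^{-\Lambda/8}$, and for $\Lambda<16$ we have $\Pr[N\ge N_0]=\Omega(\Lambda^2)$. Also $\eta M/4\ge uZ$, where $u=\eta d^2N_0/(8(N_0+K))\le1$. Jensen's inequality therefore gives an absolute $c_1>0$ with
$$\mathbf Ee^{-\eta M/4}\le(\mathbf Ee^{-Z})^u\le e^{-c_1\eta D}.$$
Since $\Lambda^2\le8\nu^2+2(\mu-\nu)^2$, we have $\mathbf Ev\le4\Lambda^2/(\Lambda+K)^2\le32V+8D$. By (2) and Cauchy–Schwarz,
$$\mathbf Ee^{-\eta T}\le\exp\big(-c_1\eta D/2+4\eta^2(32V+8D)\big).$$
Fix a small $\eta\le c_1/128$ and apply Markov's inequality. ■

**Corollary 6** *Given such counts and a number $K\ge\max\{1,\|\nu\|\}$, there is an* $L_2$ comparison *with the following behavior, except with probability $2e^{-\ell}$. It accepts if $\mu=\nu$, and it accepts only if $\|\mu-\nu\|^2\le C\ell^2K$.*

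PROOF: Take all $K_c=K$, so that $V\le1$, and accept if $T\le12\ell$. Acceptance implies $\sum_c(\mu_c-\nu_c)^2/(|\mu_c-\nu_c|+3K)\le C\ell$. Every denominator is then $O(\ell K)$. ■

### 2.5 Tools from earlier work

If we draw $\mathrm{Poi}(s)$ samples, the counts of the cells are independent Poisson variables. For $N\sim\mathrm{Poi}(x)$ we have $\mathbf Ee^{uN}=\exp(x(e^u-1))$ and $\Pr[N<x/2]\le e^{-x/8}$.

A sum $S$ of $N$ independent signs satisfies Hoeffding's inequality $\Pr[S\le\mathbf ES-u]\le e^{-u^2/(2N)}$. If the signs are unbiased, then $\mathbf Ee^{uS^2}\le(1-2uN)^{-1/2}$ for $0\le2uN<1$.

The divergence $\mathrm{KL}$ is additive over independent coordinates and is at most $\ln(1+\chi^2)$. Between vectors of independent Poisson variables with means $\mu$ and $\nu$, it is at most $\sum(\mu_c-\nu_c)^2/\nu_c$. By Pinsker's inequality, $\mathrm{KL}=o(1)$ implies statistical distance $o(1)$. By data processing, if an event has probability at least $0.6$ under $P'$ and at most $1.1\delta$ under $P$, then
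$$\mathrm{KL}(P'\|P)\ge c_0L\tag{3}$$
for an absolute $c_0>0$.

## 3 Testing independence

Two samples of $A$ yield one sample of $B$, so the following algorithm uses at most $24s$ samples. Here $C_0$ is a large absolute constant.

**Algorithm** *TestIndependence*$(A,s,\delta)$

1. Draw $\mathrm{Poi}(s)$ samples of $A$. Form the add-one estimates $\hat a,\hat b$ of Lemma 4, and let $\hat B=\hat a\times\hat b$.
2. Draw $\mathrm{Poi}(s)$ fresh samples from each of $A$ and $B$, with counts $X_c$ and $Y_c$. If any of the three Poisson sample sizes exceeds $6s$, then FAIL without drawing.
3. Compute $T$ with $K_c=1+\hat B(c)/\theta$. If $T>C_0L$, then FAIL.
4. Let $g(c)=\min\{1,\kappa/(nm\hat B(c))\}$ and $U=\sum_cg(c)X_c$. If $U>C_0L$, then FAIL.
5. PASS.

### 3.1 The two statistics

**Lemma 7** *The following holds with probability at least $1-0.6\delta$. If $A=B$, the algorithm passes. If the algorithm passes, there are vectors $\tilde a\ge a$ and $\tilde b\ge b$ with $|\tilde a-a|\le C\Gamma$ and $|\tilde b-b|\le C\tau$, such that $\tilde B=\tilde a\times\tilde b$ and $r=\tilde B+\theta$ satisfy*
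$$\sum_c\frac{\Delta^2}{\lambda A+r}\le C\tau,\qquad\sum_cA\min\Big\{1,\frac\kappa{nm\tilde B}\Big\}\le C\kappa.\tag{4}$$

PROOF: Let $\ell=L+3\le 4L$. We exclude eleven events, each of probability at most $e^{-\ell}$. Three are the overflows in step 2, and four come from Lemma 4 applied to $a$ and $b$.

By Lemma 4(b), there is a product set $H$ of cells with $B(H^c)\le C\kappa$ and $\sum_H(B/\hat B)^2\le Cn'm$. With $\mu=sA$ and $\nu=sB$, this gives
$$V\le sB(H^c)+\lambda^2\sum_H(B/\hat B)^2\le CL,\qquad\sum_cBg\le B(H^c)+\frac\kappa{nm}\sum_HB/\hat B\le C\kappa.$$
The last step is Cauchy–Schwarz.

Now exclude the two failure events of Lemma 5. Since $0\le g\le1$, the Poisson generating function gives
$$\tfrac s2\sum_cAg-\ell\le U\le2s\sum_cAg+\ell$$
outside two more events. So the algorithm passes when $A=B$, provided $C_0$ is large.

Conversely, passing implies $\sum Ag\le C\kappa$ and
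$$D=s\lambda\sum_c\frac{\Delta^2}{\lambda A+\lambda B+\theta+\hat B}\le CL=Cs\lambda\tau.$$
Take $\tilde a=\max\{a,\hat a/2\}$ and $\tilde b=\max\{b,\hat b/2\}$. Then $\tilde B\ge\max\{B,\hat B/4\}$, which gives (4). Lemma 4(a) bounds $|\tilde a-a|$ and $|\tilde b-b|$. ■

### 3.2 Four kinds of cells

**Lemma 8** *Suppose that vectors $\tilde a,\tilde b$ as in Lemma 7 exist. Then the cells with $t\le2$ split into $S_1,S_2$, and those with $t>2$ split into $S_3,S_4$, so that*
$$\sum_{S_1}\frac{\Delta^2}B\le C\tau,\qquad\sum_{S_2}|\Delta|\le C\rho,\qquad A(S_4)\le C\kappa,$$
$$\sum_{S_3}At^{1/4}\le C\rho,\qquad\sum_{S_3}At^{1/3}\le C(\rho+\tau^{2/3}).$$

PROOF: First, $|r-B|\le(1+C\Gamma)(1+C\tau)-1+nm\theta\le C\Gamma$.

Put a cell with $t\le2$ in $S_1$ if $r\le2B$, and in $S_2$ otherwise. On $S_1$ we have $\lambda A+r\le4B$, so (4) gives the first bound. On $S_2$ we have $\lambda A+r\le4(r-B)$, so Cauchy–Schwarz gives $\sum_{S_2}|\Delta|\le C\sqrt{\tau\Gamma}=C\rho$.

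Put a cell with $t>2$ in $S_4$ if $\lambda A>r$ or $\tilde B<\kappa/(nm)$, and in $S_3$ otherwise. All these cells have $\Delta\ge A/2$. Hence (4) gives $A(S_4)\le C\lambda\tau+C\kappa\le C\kappa$, as well as
$$\sum_{S_3}A^2/r\le C\tau,\qquad\sum_{S_3}A/\tilde B\le Cnm.$$
Let $p=A(S_3)$. By Cauchy–Schwarz, $p^2\le C\tau\,r(S_3)\le C\tau(p+\Gamma)$, so $p\le C\rho$. Now factor the ratio as
$$t=\frac Ar\cdot\frac r{\tilde B}\cdot\frac{\tilde a_i}{a_i}\cdot\frac{\tilde b_j}{b_j}.$$
Summed over $S_3$ with weights $A$, the four factors give at most
$$C\tau,\qquad p+Cnm\theta\le C\rho,\qquad p+|\tilde a-a|\le C\Gamma,\qquad p+|\tilde b-b|\le C\rho.$$
Hölder's inequality yields $\sum_{S_3}At^{1/4}\le C(\tau\Gamma\rho^2)^{1/4}=C\rho$.

For the last bound we use three factors. Where $\theta\le\tilde B$, the second factor is at most $2$, and these cells contribute at most $C(\tau\Gamma\rho)^{1/3}=C\rho$. Elsewhere $t\le2\theta\,(A/r)(1/a_i)(1/b_j)$. Since $\sum A/a_i\le n$ and $\sum A/b_j\le m$, these cells contribute at most $C(\tau nm\theta)^{1/3}\le C(\tau^{2/3}+\rho)$. ■

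### 3.3 Putting them together

Define
$$R_f=\rho+\tau F_f(\sqrt\tau)+mF_f(m/\kappa).$$

**Theorem 9** *For every admissible $f$ with $f(t)=O(t^{5/4})$, TestIndependence is an $(f,C_fR_f,\delta)$-test.*

PROOF: By Lemma 7, it suffices to bound $I_f(A)$ when the partition of Lemma 8 exists.

By convexity, $f(t)\le F_f(\sqrt\tau)\max\{(t-1)^2,\tau\}$. So $S_1$ contributes at most $C\tau F_f(\sqrt\tau)$. By Observation 2, $S_2$ contributes at most $C_f\rho$.

For $t>2$ we have $f(t)/t\le F_f(m/\kappa)(m/\kappa+t)$. This follows from the definition of $F_f$ when $t\ge1+m/\kappa$, and for smaller $t$ by comparison with the value at $1+m/\kappa$. Since $A(S_4)\le C\kappa$ and $\sum At\le m$, the set $S_4$ contributes at most $CmF_f(m/\kappa)$.

Only $S_3$ needs the growth assumption. It contributes at most $C_f\sum_{S_3}At^{1/4}\le C_f\rho$. ■

**Theorem 10** *Let $f(t)=|t-1|+|t-1|^{4/3}$, $0<\epsilon\le1$ and $e^{-n}\le\delta\le1/3$. For a suitable $s$ of order (1), TestIndependence is an $(f,\epsilon,\delta)$-test.*

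PROOF: Repeat the preceding proof with the bound on $\sum_{S_3}At^{1/3}$. This gives
$$I_f(A)\le C\big(\rho+\sqrt\tau+(\sqrt m\,\kappa)^{2/3}\big).$$
Since $L\le n$, we have $\sqrt m\,\kappa\le\bar\tau$. So the right side is at most $C(\sigma+\sqrt{\bar\tau})$. This is below $\epsilon$ when $s$ is a large constant times the expression in (1). ■

Every admissible function of growth $O(t^{4/3})$ is at most a constant times this $f$.

## 4 Testing for large ratios

In this section $\delta=1/3$. We bound the mass of the cells of ratio at least $t$, for each $t$ separately.

**Definition 11** *Let $\gamma_1=n'/s$, $\gamma_2=m/s$, $G_0=n'm/s$, $H=n/\sqrt{n'}$ and $\Psi(t)=\min\{sm/t,(snm/t)^{1/3}\}$. For $t\ge2$, let $W(t)$ be the largest of*
$$\begin{aligned}
W_0&=\min\{sm/t,\ 1\},& W_3&=\min\{\Psi(t/(\gamma_1\gamma_2)),\ G_0\},\\
W_1&=\min\{n'm/t,\ (n\sqrt{n'm}/t)^{1/2}\},& W_4&=\min\{\Psi(t/\gamma_1),\ G_0,\ (HG_0)^{1/2}\},\\
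W_2&=\min\{\Psi(t/\gamma_1),\ (nn'mH/t)^{1/4}\},& W_5&=\min\{\Psi(t),\ G_0,\ (\sqrt m\,G_0)^{1/2}\}.
\end{aligned}$$
*Put*
$$R_f^*=\rho+\tau F_f(\sqrt\tau)+\sup_{t\ge2}\frac{f(t)}t\cdot\frac{W(t)}s.$$

Note that $W(ut)\ge W(t)/u$ for $u\ge1$. Also, $w\le\Psi(t)$ exactly when $t\le t_*(w)$, where
$$t_*(w)=\frac{sm}w\min\Big\{1,\frac n{w^2}\Big\}.$$
Let $\ell$ be a large constant times $\ln s$.

**Algorithm** *TestLargeRatios*$(A,s)$

1. Draw samples as in steps 1 and 2 of *TestIndependence*.
2. Put the rows seen at most $\ell$ times in the first sample into a *light* bucket, of level $\bar x=1$. Put each other row into the *heavy* bucket of level $\bar x$, where $\bar x$ is the largest power of two not exceeding its count. Bucket the columns in the same way, with levels $\bar y$.
3. For each row bucket $I$ and column bucket $J$, let $G=\bar x\bar yG_0$. Run four $L_2$ comparisons on $I\times J$, adding up the counts by cell, by row, by column, and over the whole block. Use $K=1+16\ell^2G/u$ with $u=\sqrt{n'm}$, $\sqrt{n'}$, $\sqrt m$ and $1$ respectively.
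4. If any comparison rejects, then FAIL. Otherwise PASS.

**Theorem 12** *The following holds with probability at least $0.99$. If $A=B$, TestLargeRatios passes. If it passes, then for every $t\ge2$ the cells of ratio at least $t$ have $A$-mass at most $\mathrm{poly}(\log s)\,W(t)/s$.*

PROOF: Write $\lesssim$ for inequality up to a $\mathrm{poly}(\log s)$ factor. Let $\mu=sA$, $\nu=sB$, $x_i=sa_i$ and $y_j=sb_j$, so that $\nu(i,j)=x_iy_j/s$.

Since $n\le s^2$, Poisson tail bounds let us assume that $x_i\le2\ell$ in the light bucket and $\bar x/8\le x_i\le4\bar x$ in each heavy bucket. Thus $\sum_Ix_i\le4\ell\bar xn'$ and $\sum_Ix_i^2\le(4\ell\bar x)^2n'$. The same holds for columns, with $m$ in place of $n'$. The values of $K$ are therefore valid in Corollary 6, and we may assume that all $O(\log^2s)$ comparisons behave as stated there. This proves the first claim.

Suppose that the algorithm passes. Fix $t$, $I$ and $J$. Let $w>0$ be the $\mu$-mass of the cells of $I\times J$ with ratio at least $t$. It suffices to show that $w\lesssim W(t)$.

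Choose one such cell $(i,j)$ with probability $\mu(i,j)/w$. Put
$$z=\mu(i,j),\qquad x=x_i,\qquad y=y_j,\qquad x'=\mu(\{i\}\times J),\qquad y'=\mu(I\times\{j\}).$$
Then $t\le sz/(xy)$, $z\le x'\le x$ and $z\le y'\le y$. Call the row *skewed* if $x'>2\nu(\{i\}\times J)$, and likewise for the column. We have $\mathbf E[1/x']\le n/w$ and $\mathbf E[1/y']\le m/w$. The first three comparisons give
$$\mathbf Ez\lesssim\frac{1+G/\sqrt{n'm}}w,\qquad\mathbf E[x';\text{ row skewed}]\lesssim\frac{1+G/\sqrt{n'}}w,\qquad\mathbf E[y';\text{ column skewed}]\lesssim\frac{1+G/\sqrt m}w.$$
By Markov's inequality, we can fix a cell at which these five variables are at most six times their means.

The fourth comparison gives $w\lesssim1+G$. If $w\lesssim1$, then $t\le s/y\lesssim sm/w$, so $w\lesssim W_0$. We may therefore assume $1\le w\lesssim G$.

If the row is skewed, then $w/n\lesssim x'$ gives $w^2\lesssim n+HG$. This implies $w^2\lesssim HG$, because $w\lesssim G$ and $\sqrt n\le H$. Arguing in the same way for the column, we obtain two alternatives:
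$$x'/x\lesssim\bar y\gamma_2\quad\text{or}\quad w^2\lesssim HG;\tag{5}$$
$$y'/y\lesssim\bar x\gamma_1\quad\text{or}\quad w^2\lesssim\sqrt m\,G.\tag{6}$$

*Both buckets are light.* Here $G=G_0\le\sqrt{n'm}$, so $z\lesssim1/w$. Hence $t\lesssim t_*(w)(x'/x)(y'/y)$. If the second option in (6) holds, then $w\lesssim W_5$. If the first option in (6) and the second in (5) hold, then $w\lesssim W_4$. If both first options hold, then $w\lesssim W_3$.

*Both buckets are heavy.* Here $t\lesssim zn'm/G\lesssim n'm/w^2+\sqrt{n'm}/w$. This gives $w\lesssim n'm/t$ and $w\lesssim\sqrt{n'm/t}$, so $w\lesssim W_1$.

*Only $J$ is heavy.* Here $t\lesssim(n'm/G)(z/x)$, and in particular $w\lesssim n'm/t$. If $G\ge\sqrt{n'm}$, the bounds on $z$ and $x'$ give $t\lesssim n\sqrt{n'm}/w^2$, so $w\lesssim W_1$. Otherwise
$$t\lesssim\frac{nn'm}{Gw^2}\cdot\frac{x'}x.$$
Under the first option in (5), $x'/x\lesssim G/n'$. Then $t\lesssim nm/w^2$, and again $w\lesssim W_1$. Under the second option, $G\gtrsim\max\{w,w^2/H\}$, and $w\lesssim W_2$.

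*Only $I$ is heavy.* Exchange rows and columns in the previous case, using $y'\gtrsim w/m$, $\bar x\gamma_1=G/m$ and (6). Since $m\le n$ and $\sqrt m\le H$, every resulting bound is at least as strong. ■

**Theorem 13** *Running both algorithms, and passing if both pass, uses $O(s)$ samples. For every admissible $f$, this is an $(f,\ C_f\,\mathrm{poly}(\log s)R_f^*,\ 1/3)$-test.*

PROOF: The events of Lemma 7 and Theorem 12 both hold with probability above $2/3$. Suppose they hold and both algorithms pass. As in Theorem 9, the cells with $t\le2$ contribute at most $C_f(\rho+\tau F_f(\sqrt\tau))$ to $I_f(A)$.

Cover $(2,sm]$ by $O(\log s)$ intervals $(u/2,u]$ with $u\ge4$. By Theorem 12, each contributes at most $\mathrm{poly}(\log s)f(u)W(u)/(us)$. By Observation 2, the ratios above $sm$ contribute at most
$$m\sup_{t\ge sm}\frac{f(t)}{t^2}=\sup_{t\ge sm}\frac{f(t)W_0(t)}{ts}.\qquad■$$

## 5 Lower bounds for testing independence

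**Theorem 14** *For every admissible $f$ and $\delta\le1/3$, no $(f,c_fR_f,\delta)$-test uses only $s$ samples.*

**Theorem 15** *Let $\delta=1/3$ and $0<\zeta\le1$. There is $c_\zeta>0$ such that, for every $t\ge2$, no algorithm with $s$ samples and error $1/3$ distinguishes independent distributions from those with mass at least $c_\zeta n^{-\zeta}W(t)/s$ on cells of ratio at least $t$. Consequently, for every admissible $f$, no $(f,c_{f,\zeta}\,n^{-\zeta}R_f^*,1/3)$-test uses only $s$ samples.*

We often describe a distribution by a *table* of nonnegative rates, to be divided by its total. A table of rank one gives an independent distribution. The *sample* of a table consists of independent Poisson counts with these rates. We run a test on $s$ of the sample points in random order, and output FAIL if there are too few.

### 5.1 Three hard families

The first family places a small mass on a diagonal. For mutual information between bits, the resulting $\Omega(\epsilon^{-1}\log\epsilon^{-1})$ bound is known [3].

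**Lemma 16** *Let $0<p\le\kappa/4$. Let $A$ have mass $1-p$ at $(1,1)$ and mass $p/(m-1)$ at each $(j,j)$, $2\le j\le m$. The latter cells have ratio $(m-1)/p$. No algorithm with $s$ samples and error $\delta$ distinguishes $A$ from the point mass at $(1,1)$.*

PROOF: All samples of $A$ equal $(1,1)$ with probability $(1-p)^s\ge\sqrt\delta$. So the algorithm would err on $A$ with probability at least $\frac23\sqrt\delta>\delta$. ■

The second family follows Paninski [9].

**Lemma 17** *There is an absolute $c_2>0$ such that, for $\sqrt\tau\le u\le1$, no $(f,\epsilon,\delta)$-test with $\epsilon=c_2\tau(f(1+u)+f(1-u))/(2u^2)$ uses only $s$ samples.*

PROOF: Let $p=c_2\tau/u^2\le1/2$, $k=\lfloor n/2\rfloor$ and $M=\lfloor m/2\rfloor$. Let $B$ have $2M$ equally likely columns and $k$ pairs of rows. The rows in each pair have masses $p/k$ and $(1-p)/k$. Obtain $A$ by adding to each of the $kM$ blocks of size $2\times2$ the matrix
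$$\pm\frac{up}{2kM}\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$
with independent uniform signs. The marginals are unchanged, and the first rows of the pairs give $I_f(A)\ge\epsilon$.

For two independent choices $A,A'$, we have $\sum AA'/B=1+u^2pZ/(1-p)$, where $Z$ is an average of $kM$ uniform signs. Let $z=su^2p/(1-p)\le2c_2(\sqrt{nmL}+L)$. For $s$ samples,
$$\ln(1+\chi^2)\le\ln\mathbf Ee^{zZ}\le\min\{z,\ z^2/(2kM)\}=O(c_2L).$$
This contradicts (3) when $c_2$ is small. ■

The third family adapts the decoy rows of [2, 7, 6, 11].

**Lemma 18** *No $(f,c_f\rho,\delta)$-test uses only $s$ samples.*

PROOF: If $n/s\le100\tau$, then $\rho\le11\tau$, and Lemma 17 with $u=1$ applies. Otherwise $n>100$ and $L\le s\tau\le n'$, so $s\tau\le2\sqrt{n'mL}$. Let $y=c_3\sqrt{s\tau/n}$ for a small constant $c_3$. Then $c_3s\rho/2\le ny\le s$.

Use $2M$ columns, where $M=\lfloor m/2\rfloor$, and spread rate $10s$ evenly over one row. Form $k=\lfloor(n-1)/2\rfloor$ pairs of other rows. Independently, each pair is a decoy with probability $\pi=n'/(2n)$, and then has total rate $1$. Otherwise it is light and has total rate $y$.

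In the first table, each pair spreads its rate evenly, so the table has rank one. In the second, each $2\times2$ block of a light pair has its rate moved evenly onto one of its two diagonals, chosen at random.

With probability at least $0.9$, there are at least $k/4$ light pairs and at most $5s$ decoys. The second table then has $I_f=\Omega((f(0)+f(2))c_3\rho)$. Either sample has fewer than $s$ points with probability at most $e^{-5s}\le0.1\delta$. Thus a test would imply (3).

The number $j$ of points in a pair has the same law in both tables. Given that a light pair has $j$ points, the $\chi^2$ divergence between their two laws is $\mathbf E(1+Z)^j-1$, where $Z$ is an average of $M$ uniform signs. This is $0$ for $j\le1$, and at most $2^j/M$ in general. Allowing for the decoys, the total KL divergence is at most
$$k\sum_{j\ge2}\frac{(y^j/j!)^2}{\pi e^{-1}/j!}\cdot\frac{2^j}M=O\Big(\frac{n^2y^4}{n'm}\Big)=O(c_3^4L).$$
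This contradicts (3) when $c_3$ is small. ■

PROOF OF THEOREM 14: Lemma 18 gives the term $\rho$. Lemma 17 gives the term $\tau F_f(\sqrt\tau)$, since the values $t\ge2$ add only $O_f(\tau)$ to it. For the last term, take any $t\ge1+m/\kappa$ and apply Lemma 16 with $p=m/(4t)$. The ratio there is at least $t$, so $I_f\ge pf(t)/t\ge mf(t)/(9(t-1)^2)$. ■

### 5.2 Populations of rows

We turn to Theorem 15. Let $h=n^{-\zeta/10}$ and $K=\lceil20/\zeta\rceil$, so that $h^K\le n^{-2}$. In Sections 5.2–5.4, asymptotic notation refers to $n\to\infty$. It is uniform in $m,s,t$, with constants depending only on $\zeta$.

**Definition 19** *A rate $w$ is* hidden at $t$ *if there are two random tables, each of total rate at least $2s$, with the following properties. The first has rank one. Their samples have statistical distance $o(1)$. With probability at least $0.8$, the second has total rate $O(s)$ and has rate $\Omega(w)$ on cells of ratio at least $t$.*

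For large $n$, no algorithm of error $1/3$ distinguishes independent distributions from those just described. It would have to output FAIL with probability at least $0.53$ on one sample and at most $1/3+o(1)$ on the other.

Our tables have an *anchor* row and an *anchor* column, which meet in a cell of rate $2s$. All other rows and columns are *inner*. An inner row has a type $(x,x')$, where $x$ is its rate in the anchor column and $x'>0$ is its rate on the inner columns. A *population* is a probability distribution on finitely many types. Its moments are
$$\phi(k,d)=\mathbf E[x^kx'^{\,d-1}],\qquad k,d\ge0,\quad1\le k+d\le K.$$

Given $0<\beta\le1$ and $0<\xi\le h$, the *basic* population $P$ has a type with $x=h$ and probability $1/2$. For each $l\in[K]$, it also has a type with $x=l\xi$ and probability $1/(2K)$. All its types have $x'=\beta x$. Let $\phi$ denote its moments.

**Lemma 20** *Let $0<\omega\le h$. Let $x_*=\omega\xi$ (the* proportional *case) or $x_*=0$ (the* skewed *case). There are populations $P^+,P^-$, with moments $\phi^+,\phi^-$, as follows.*

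*The population $P^+$ consists of the types of $P$ and a* special *type $(x_*,\omega\beta\xi)$, each with probability $\Omega(1)$. The population $P^-$ is $P$ with $x'$ multiplied by $1+O(\omega)$ in the types $l\in[K]$.*

*In the proportional case, $\phi^+=\phi^-=\phi$. In the skewed case:*

*(a) for $d=0$, $\omega\phi^++(1-\omega)\phi^-=\phi$;*

*(b) for $d=1$, $\phi^+=\phi^-=\phi$;*

*(c) for $d\ge2$, $\phi^+/\phi=1+O(\omega\xi/h)$ and $\phi^-/\phi=1+O(\omega^2\xi/h)$.*

PROOF: Lagrange interpolation gives numbers $g_l$ with $|g_l|\le2^K$ such that $\sum_lg_l(l\xi)^j=x_*^j$ for $0\le j<K$, where $0^0=1$. Let $\eta=2^{-K}/(4K)$. In $P^+$, give the special type probability $\eta$, and subtract $\eta g_l$ from the probability of type $l$. With $j=k+d-1$,
$$\phi^+-\phi=\eta\beta^{d-1}\big(x_*^k(\omega\xi)^{d-1}-x_*^j\big).$$
In the proportional case this vanishes, and we take $P^-=P$.

In the skewed case it equals $-\eta\beta^{-1}\mathbf 1[k=1]$ for $d=0$. It is zero for $d=1$, and equals $\eta(\omega\beta\xi)^{d-1}\mathbf 1[k=0]$ for $d\ge2$. To define $P^-$, divide $x'$ in type $l$ by $1+\epsilon_l$, where $\epsilon_l=2K\eta g_l\omega/(1-\omega)$. Then
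$$\phi^--\phi=\frac{\beta^{d-1}}{2K}\sum_l(l\xi)^j\big((1+\epsilon_l)^{1-d}-1\big).$$
This gives (a) and (b). For $d\ge2$ we have $j\ge1$, so the part linear in the $\epsilon_l$ vanishes. The remainder is $O(\omega^2\beta^{d-1}\xi^j)$. Since $\phi\ge\beta^{d-1}h^j/2$, part (c) follows. ■

### 5.3 Hiding the rows

**Lemma 21** *If $\bar w$ is $W_1(t)$ or $W_2(t)$, then $w=h^8\bar w$ is hidden at $t$.*

PROOF: Observation 3 gives $\bar w\le n'$. Put
$$G=\min\{n'/h,\ \max\{\bar w,\bar w^2/H\}\},\qquad\beta=\frac{hG}{n'},\qquad\xi=\frac{hn'}n,\qquad\Lambda=h^3G,\qquad\omega=\frac w\Lambda\le h^5.$$
We have $G\le n'm/t$. Indeed, $\bar w\le n'm/t$ in both cases, and $W_1^2/H\le n'\sqrt m/t$. If $W_2\ge H$, then $W_2^2/H\le nn'm/(tW_2^2)\le n'm/t$.

*The tables.* The anchor row spreads rate $2s\beta$ evenly over the $m-1$ inner columns. To *insert* a population with weight $\Lambda'$, we add, for each type $(x,x')$ of probability $p$, a Poisson number of rows with mean $e^{x+x'}\Lambda'p/x'$. Each row spreads $x'$ evenly over the inner columns. Rows receive uniformly random distinct labels. Using the skewed case of Lemma 20, we define three tables.

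- Table 0 inserts $P$ with weight $\Lambda$. It has rank one.
- Table 1 inserts $P^-$ with weight $(1-\omega)\Lambda$ and $P^+$ with weight $\omega\Lambda$.
- Table 2 is Table 1, except that each special row spreads its rate evenly over its own uniformly random set of $M=\min\{m-1,\lfloor n'm/(Gt)\rfloor\}$ inner columns.

If $G<\bar w^2/H$, then $\beta=1$. In that case we set the anchor column to zero, and Table 1 itself has rank one.

With probability $1-o(1)$, there are $O(hn)$ rows and the total rate is $\Theta(s)$. With the same probability, Tables 1 and 2 have $\Theta(hn)$ special rows, each of rate $w/(hn)$. If the rows do not fit, we keep only the anchor row.

In Table 2, the column containing a given cell of a special row has expected rate $O(\beta s/m)$. By Markov's inequality, with probability at least $0.9$, half of the special rate lies in columns of rate $O(\beta s/m)$. Those cells have ratio $\Omega(m/(M\beta))=\Omega(t/h)$, which exceeds $t$ for large $n$.

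*Tables 0 and 1.* We need this comparison only when $G\ge\bar w^2/H$. Say that a row has pattern $(k,d)$ if it has $k$ anchor points and $d$ inner points. Given the numbers of rows with each nonzero pattern, the two samples have the same law. These numbers are independent Poisson variables, with means $\Lambda\phi(k,d)/(k!\,d!)$ in Table 0.

Patterns with $k+d>K$ occur with probability $O(nh^{K+1})=o(1)$. By Lemma 20, the other means differ only for $d\ge2$. There they are $O(\Lambda\beta)$, and their relative difference is $O(\omega^2n'/n)$. The KL divergence is therefore
$$O\big(\omega^4(n'/n)^2\Lambda\beta\big)=O\big((\omega^2G/H)^2\big)=O(h^{20}).$$

*Tables 1 and 2.* These coincide if $M=m-1$. So we may assume $1/M\le2Gt/(n'm)$.

Suppose $\bar w=W_2$. Then $\bar w^2Gt\le nn'm$. In either table, some special row has two points in one cell with probability $O(w^2/(hnM))=O(h^{15})$. Given that a special row has $d$ points in distinct columns, these columns form a uniformly random set in both tables. So the samples have distance $o(1)$.

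Suppose $\bar w=W_1$. Describe each row with no anchor point by the randomly ordered list of its $d$ inner points. The numbers of rows with each list are independent Poisson variables. For a special row, the $\chi^2$ divergence between the two laws of the list is $\mathbf EZ^d-1$. Here $Z=(m-1)|U\cap U'|/M^2$ for independent random $M$-sets $U,U'$.

The variable $Z$ has mean $1$, variance at most $m/M^2$ and maximum at most $m/M$. By Taylor's theorem, $\mathbf EZ^d-1\le d^2(m/M)^d/m$ for $d\ge2$, and it vanishes for $d=1$.

The expected number of special rows with $d$ points is $O(hn)(w/(hn))^d/d!$. The type with $x=h$ supplies $\Omega(hn')(h\beta)^d/d!$ rows with uniform lists of this length. Put
$$q=\frac{(w/(hn))^2}{h\beta}\cdot\frac mM\le\frac{2h^{12}\bar w^2t}{n^2}\le\frac{2h^{12}\sqrt{n'm}}n.$$
The KL divergence is then $O\big(\frac{n^2}{n'm}\sum_{d\ge2}d^2q^d/d!\big)=O(h^{24})$. ■

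### 5.4 Hiding the rows and the columns

View a sample as a bipartite multigraph on the inner rows and columns. Each point in an inner cell is an edge, and each vertex is marked with its number of anchor points. The *size* of a component is its number of edges plus the sum of its marks. We label the inner rows and columns at random. Apart from the count in the corner cell, the sample then reveals only the multiset of components of positive size.

Consider finitely many row types and column types. Each type $u$ has an intended number $\nu_u$ and an anchor rate $x_u$. A cell with row type $u$ and column type $v$ has rate $z_{uv}=z_{vu}$.

**Lemma 22** *Suppose that $\sum_u\nu_u=O(n)$ and $\sum_{u,v}\nu_u\nu_vz_{uv}^2=o(1)$. Suppose also that every type has $\nu_u=\Omega(1/h)$ and $x_u+\sum_v\nu_vz_{uv}=O(h)$. Then the actual numbers $N_u\le2\nu_u$ of vertices can be drawn at random so that the following hold.*

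*(a) With probability $1-o(1)$, every $N_u$ is at least $\nu_u/2$.*

*(b) Up to statistical distance $o(1)$, all components are marked trees of size at most $K$, and the numbers of copies of these trees $\mathcal T$ are independent Poisson variables with means*
$$c_{\mathcal T}\sum_{u(\cdot)}\ \prod_{\text{vertices }i}\nu_{u(i)}x_{u(i)}^{k_i}\prod_{\text{edges }ij}z_{u(i)u(j)}.\tag{7}$$
*Here $k_i$ is the mark of $i$, the sum is over assignments of types, and $c_{\mathcal T}=1/(|\mathrm{Aut}\,\mathcal T|\prod_ik_i!)$.*

PROOF: Let $\Sigma(N)$ be the total rate outside the corner cell when the numbers are $N$. Draw $N$ with probability proportional to
$$e^{\Sigma(N)}\prod_u\frac{\nu_u^{N_u}}{N_u!}\,\mathbf 1[N_u\le2\nu_u].$$
The first factor cancels the exponential in the Poisson likelihood. So the joint probability of $N$ and a sample is proportional to $\prod_u\nu_u^{N_u}/N_u!$ times the product over cells of $\text{rate}^{\text{count}}/\text{count}!$.

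For now, keep the types on the vertices and include components of size zero. The number of labeled samples with $j_{\mathcal C}$ copies of each typed component $\mathcal C$ is
$$\frac{\prod_uN_u!}{\prod_{\mathcal C}|\mathrm{Aut}\,\mathcal C|^{j_{\mathcal C}}\,j_{\mathcal C}!}.$$
Hence, subject to $N\le2\nu$, the probability of $(j_{\mathcal C})$ is proportional to $\prod_{\mathcal C}\mathrm{wt}(\mathcal C)^{j_{\mathcal C}}/j_{\mathcal C}!$. Here $\mathrm{wt}(\mathcal C)$ is the product of the factors $\nu_u$ and the cell factors belonging to $\mathcal C$, divided by $|\mathrm{Aut}\,\mathcal C|$.

Fix any $N\le2\nu$, and let $Z$ be the matrix of inner rates. Counting double edges as cycles, the expected number of cycles is at most
$$\sum_{l\ge1}\mathrm{tr}\big((ZZ^{\mathsf T})^l\big)\le\sum_{l\ge1}\Big(\sum_{i,j}Z_{ij}^2\Big)^l=o(1).$$
Every vertex has total rate $O(h)$, so the expected number of marked subtrees of size $K+1$ is $O(nh^{K+1})=o(1)$. Thus all components are trees of size at most $K$ with probability $1-o(1)$.

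Conditioned on this event, the counts $j_{\mathcal C}$ have exactly the law of independent $\mathrm{Poi}(\mathrm{wt}(\mathcal C))$ variables, indexed by these trees, conditioned on $N\le2\nu$.

Without the last conditioning, $N_u$ is the sum of two parts. Components of size zero contribute a $\mathrm{Poi}(\nu_u)$ variable. The others contribute a compound Poisson variable with mean $O(h\nu_u)$ and jumps at most $K+1$. So $\nu_u/2\le N_u\le2\nu_u$ except with probability $e^{-\Omega(1/h)}$. A union bound over the $O(n)$ types proves (a) and shows that the conditioning is negligible. Forgetting the types gives (7). ■

**Lemma 23** *If $\bar w$ is $W_3(t)$, $W_4(t)$ or $W_5(t)$, and $\bar w\ge h^{-10}$, then $w=h^8\bar w$ is hidden at $t$.*

PROOF: Note that $\bar w\le G_0\le m$. Let $\Lambda=2h^4G_0$ and $\omega=w/\Lambda\le h^4$.

Apply Lemma 20 to the rows with $(\beta,\xi)=(h^2\gamma_2,\,hn'/n)$, obtaining $P,P^\pm$. Apply it to the columns with $(\beta,\xi)=(h^2\gamma_1,\,h)$, obtaining $Q,Q^\pm$ with types $(y,y')$. For $W_3$, both sides are proportional. For $W_4$, only the rows are skewed. For $W_5$, both sides are skewed.

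*The tables.* A *block* of weight $\Lambda'$ is built from a row population and a column population. A row type of probability $p$ has intended number $\Lambda'p/x'$, and likewise for columns. Cells within the block have rate $x'y'/\Lambda'$. Cells between different blocks have rate zero.

The first table is a single block of weight $\Lambda$ on $P,Q$. Its inner rates are $xy/(2s)$, so it has rank one.

The second table has a block of weight $(1-\omega)\Lambda$ on $P^-,Q^-$ and a block of weight $w$ on $P^+,Q^+$. Split each of the two special types evenly into
$$r=\lfloor h^3m\min\{1,n/w^2\}\rfloor\ge1$$
colors. Multiply the rate between a special row and a special column by $r$ if their colors agree, and set it to zero otherwise.

*The hypotheses of Lemma 22.* The intended numbers add up to $O(hn)$ rows and $O(hm)$ columns, so the tables fit. Each intended number is $\Omega(\min\{\omega hm,\ hm/r\})=\Omega(1/h)$. The total rate of a row type is $x+x'=O(h)$, and likewise for columns.

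Before coloring, a block contributes $\mathbf E[x']\,\mathbf E[y']=O(h^2)$ to $\sum\nu_u\nu_vz_{uv}^2$. The special types have $x'=w/(2hn)$ and $y'=w/(2hm)$, so coloring adds at most $rx'y'=O(h)$. We may therefore draw both tables as in Lemma 22.

*The ratios.* With probability $1-o(1)$, the second table has total rate $\Theta(s)$, and the cells joining special rows and columns of equal color carry rate $\Omega(w)$. Their ratio is
$$\Omega\Big(\frac{sr}w\cdot\frac{x'}{x+x'}\cdot\frac{y'}{y+y'}\Big)=\Omega\big(h^7\gamma\,t_*(w)\big),$$
where $\gamma$ is $\gamma_1\gamma_2$, $\gamma_1$ or $1$ in the three cases. Since $\bar w\le\Psi(t/\gamma)$, we have $\gamma t_*(w)\ge h^{-8}\gamma t_*(\bar w)\ge h^{-8}t$. So the ratio exceeds $t$ for large $n$.

*The samples.* Coloring does not change (7). Indeed, under a random coloring of a tree, the edges between special vertices have agreeing colors independently, each with probability $1/r$.

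A tree has one more vertex than it has edges. A block of weight $\Lambda'$ therefore contributes
$$c_{\mathcal T}\Lambda'\prod_i\phi_i(k_i,d_i)$$
to (7). Here $d_i$ is the degree of $i$, and $\phi_i$ denotes the moments of the population on its side.

By Lemma 20, the means for the two tables agree unless $\mathcal T$ has a vertex of degree at least $2$ on a skewed side. There are $O(1)$ trees, and they fall into two cases.

If the columns are skewed and $\mathcal T$ has such a column, its mean is $O(G_0\gamma_1)$ and the relative difference is $O(\omega^2)$. Its contribution to the KL divergence is
$$O(\omega^4G_0\gamma_1)=O\big((\omega^2G_0/\sqrt m)^2\big)=O(h^{16}),$$
because $\bar w^2\le\sqrt m\,G_0$ in this case.

Otherwise the rows are skewed and $\mathcal T$ has such a row. Its mean is $O(G_0\gamma_2)$ and the relative difference is $O(\omega^2n'/n)$. Its contribution is $O((\omega^2G_0/H)^2)=O(h^{16})$, because $\bar w^2\le HG_0$. ■

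### 5.5 Putting them together

PROOF OF THEOREM 15: We have $W(t)\le\min\{n,sm/t\}$. If $W(t)\le h^{-10}$, or if $n$ is bounded in terms of $\zeta$, then $W_0\ge c_\zeta n^{-\zeta}W(t)$. In these cases apply Lemma 16 with $p=W_0/(4s)$, which gives ratio at least $t$. Otherwise Lemma 21 or Lemma 23 shows that $h^8W(t)$ is hidden at $t$. This proves the first claim.

Mass $p$ on cells of ratio at least $t$ forces $I_f\ge pf(t)/t$. This accounts for the last term of $R_f^*$, and Theorem 14 accounts for the other two. ■

We finish by evaluating the bounds for the usual choices of $f$.

**Corollary 24** *Let*
$$Q=\min\Big\{\frac{n^{2/3}(mL)^{1/3}}{\epsilon^{4/3}},\ \frac{n^{3/4}(mL)^{1/4}}\epsilon\Big\}+\frac{\sqrt{nmL}+L}\epsilon.$$
*For $\delta\le1/3$ and $\epsilon\le c_f$, the sample complexity has the following order.*

| Measure | Samples |
|---|---|
| $L_1$ distance | $Q+(\sqrt{nmL}+L)/\epsilon^2$ |
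| order $0<\alpha<1$ | $Q$ |
| mutual information | $Q+L\ln(m/\epsilon)/\epsilon$ |
| order $1<\alpha\le5/4$ | $Q+L\,(m^{\alpha-1}/\epsilon)^{1/(2-\alpha)}$ |

PROOF: By Observation 3, $\rho=\Theta(\sigma+\bar\tau)$. In the four cases, $R_f$ has the order of $\sigma+\bar\tau$ plus $\sqrt{\bar\tau}$, $0$, $\kappa\ln(m/\kappa)$ and $m^{\alpha-1}\kappa^{2-\alpha}$ respectively. Once these terms are small, multiplying $s$ by $u\ge1$ divides each of them by a factor between $\sqrt u$ and $u$. So Theorems 9 and 14 determine the sample complexity up to a constant, and we find it by setting each term equal to $\epsilon$. ■

The first row agrees with (1). Indeed, the first entry of the minimum is a weighted geometric mean of the second entry and $\sqrt{nmL}/\epsilon^2$.

**Corollary 25** *Let $n=m$ and $f=f_\alpha$ with $1<\alpha<2$. Then $R_f^*$ has order*
$$\frac{n+n^{3\alpha/2-1}}s+\frac{n^{\alpha-1}}{s^{2-\alpha}}+\begin{cases}n^{3-\alpha}/s^{4-2\alpha}&\text{if }s\ge n^{3/2},\\ n^{\alpha/2}/s^{2-\alpha}&\text{if }s\le n^{3/2}\text{ and }\alpha\ge4/3,\\ n^{3-7\alpha/4}/s^{4-5\alpha/2}&\text{if }s\le n^{3/2}\text{ and }\alpha\le4/3.\end{cases}$$

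PROOF: Here $n'=n$, and $\rho+\tau F_f(\sqrt\tau)=\Theta(n/s)$. It remains to maximize $t^{\alpha-1}W_k(t)$. Each of these is piecewise a power of $t$, so we check the breakpoints.

For $W_0$, the maximum is $(sn)^{\alpha-1}$. For $W_1$, it is $O(n+n^{2\alpha-2})$, which adds nothing new. Each of $W_2,W_3,W_4$ is at most $\min\{n^2/t,\ n/t^{1/3}\}$, so it gives at most $n+n^{3\alpha/2-1}$. The value $n^{3\alpha/2-1}$ is attained by $W_2$ at $t=n^{3/2}$. For $W_5$, the maximum in the three cases is at $t=s^2/n$, $t=s\sqrt n$ and $t=s^{5/2}n^{-7/4}$ respectively. ■

Setting this expression equal to a small constant, and applying Theorems 13 and 15, gives the exponents $p(\alpha)$ of the introduction for $\alpha>1$. Corollary 24 covers $\alpha\le1$. Since $p(\alpha)>1$ for $\alpha>4/3$, the exponent in Theorem 10 is best possible.

At $s=\lceil n^{3/2}\rceil$, the last term has order $n^{2\alpha-3}$, whereas $R_f=\Theta(n^{-1/2}+n^{5\alpha/2-4})$. The former is polynomially larger for every $\alpha\in(5/4,2)$. So the exponent in Theorem 9 is best possible as well.

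## References

[1] J. Acharya, C. Daskalakis, and G. Kamath. Optimal testing for properties of distributions. *Proc. NIPS*, 2015. arXiv:1507.05952.

[2] T. Batu, E. Fischer, L. Fortnow, R. Kumar, R. Rubinfeld, and P. White. Testing random variables for independence and identity. *Proc. 42nd FOCS*, 2001. Full version, January 2003.

[3] A. Bhattacharyya, S. Gayen, E. Price, V. Y. F. Tan, and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow and Liu. *SIAM J. Comput.*, 2023.

[4] C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. arXiv:2106.13414, 2021.

[5] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *Proc. 25th SODA*, pp. 1193–1203, 2014.

[6] I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, and E. Price. Optimal testing of discrete distributions with high probability. *Proc. 53rd STOC*, pp. 542–555, 2021.

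[7] I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *Proc. 57th FOCS*, 2016. arXiv:1601.05557.

[8] R. Levi, D. Ron, and R. Rubinfeld. Testing properties of collections of distributions. *Theory of Computing*, 9:295–347, 2013.

[9] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 54(10):4750–4755, 2008.

[10] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 39(3):813–842, 2009.

[11] J. Seyfried, S. Sen, and M. Tomamichel. Testing (conditional) mutual information. *Proc. COLT*, 2025. arXiv:2506.03894.

[12] P. Svetlichnyy. Quantum and classical independence testing in Hellinger distance and mutual information. arXiv:2612.33670, 2026.

[13] P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 40(6):1927–1968, 2011.

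[14] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62(6):3702–3720, 2016.
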